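# ON SYMMETRIC PROGRAMMING PROBLEMS WITH PRESCRIBED EIGENVALUES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We look for an element of a simple Euclidean Jordan algebra that has prescribed eigenvalues and satisfies $m$ linear inequalities. The eigenvalue list has $\ell_p$ norm at most one, and the inequalities are normalized in the dual norm. For fixed $p<\infty$ and $\epsilon>0$, polynomially many real operations and spectral decompositions suffice to find an element with exactly these eigenvalues and violations at most $\epsilon$, or to prove infeasibility. For $p=\infty$ the cost is $m^{O(\ln m)}$ times a polynomial in the dimension. Under the Gap Exponential Time Hypothesis, this exponent has the optimal order for small fixed $\epsilon$.

**Key words.** Symmetric programming, Euclidean Jordan algebras, inverse eigenvalue problems, approximation schemes

**AMS subject classifications.** 90C26, 17C99, 65F18, 68W25

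**1. Introduction.** Faybusovich [1], extending an algorithm of Hazan [2], showed that $m$ feasible normalized inequalities on the trace-one section of a symmetric cone have an efficiently computable $\epsilon$-solution of rank $O(\epsilon^{-2}\ln m)$. Thus a small violation of the inequalities buys some control over the eigenvalues. In this paper we show that, in a simple algebra, it buys complete control: the whole spectrum can be prescribed.

The resulting problem is nonconvex. It contains systems of quadratic inequalities on a sphere, linear inverse eigenvalue problems [3], and fair principal component analysis [4]. We assume that the spectrum lies in the unit ball of $\ell_p$ and that the constraints have dual norm at most one. For every finite $p$ we obtain an additive polynomial-time approximation scheme in a real-number model (Theorem 1). The spectrum may have any rank and any signs. The scheme extends to arbitrary compact sets of such spectra, given a nearest-point routine (Corollary 1). For $p=\infty$, the natural case for projections of unrestricted rank, the scheme is quasi-polynomial. This is unavoidable under the Gap Exponential Time Hypothesis (Theorem 2).

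Earlier global algorithms restrict the number of constraints or the rank. Quadratic systems are tractable for fixed $m$ [5], [6]. For projections, the rounding in [4] may exceed the target rank by $O(\sqrt m)$, and the multiplicative scheme in [7] is exponential in the rank and in $m$. Sum-of-squares roundings for rank one appear in [8], [9], [10]. General eigenvalue constraints have been treated by local methods [11], [12]. We know of no earlier approximation scheme for general spectra and unrestricted $m$.

The proof has three steps. A search produces a relaxed solution whose extreme eigenvectors are either determined or well spread. This step is related to subspace enumeration [13] and to the reweighting in [8]. The central step shows that the relaxed spectrum then differs from the prescribed one, up to a small error, by a network flow with small entries. Finally, any such flow is realized by off-diagonal perturbations that the constraints hardly notice. The last step combines the eigenvalue repulsion behind Dyson's Brownian motion [14] with Spencer's rule for choosing signs [15].

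**2. Jordan-algebraic concepts.** Our reference for Jordan algebras is [16]. We use the following notation.

- $V$ is a finite-dimensional simple Euclidean Jordan algebra of rank $r$, with unit $e$ and scalar product $\langle x,y\rangle=\mathrm{tr}(x\circ y)$.
- A vector is *ordered* if its entries are nonincreasing. The ordered eigenvalues of $x$ form the vector $\lambda(x)$.
- $x\succeq y$ means that $x-y$ is a square.
- $\|x\|_p=\|\lambda(x)\|_p$, and $1/p+1/q=1$.
- $(s,t]$ is the set of integers $s+1,\dots,t$.
- $C$ denotes absolute constants, and $C_p$ constants depending only on $p$.

One has $\langle a,x\rangle\le\sum_j\lambda_j(a)\lambda_j(x)$ (see [17]). Consequently, $|\langle a,x\rangle|\le\|a\|_q\|x\|_p$ and $\|\lambda(x)-\lambda(y)\|_2\le\|x-y\|_2$. To *reset* the eigenvalues of $x$ to $\zeta$ is to replace a spectral decomposition $\sum\lambda_j(x)g_j$ by $\sum\zeta_jg_j$. This moves $x$ by $\|\lambda(x)-\zeta\|_p$.

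By the classification in [16], $V$ is a spin factor, the 27-dimensional exceptional algebra, or $\mathrm{Herm}(r,\mathbf F)$ with $\mathbf F=\mathbf R,\mathbf C,\mathbf H$. We assume that it is given in this form. All propositions below concern $\mathrm{Herm}(r,\mathbf F)$, where the usual inequalities of Weyl, Schur and Ky Fan hold. The other types are treated in the Appendix.

A *fractional frame* is a tuple $\rho_1,\dots,\rho_r\succeq0$ with $\mathrm{tr}\rho_j=1$ and $\sum\rho_j=e$. For two fractional frames, the matrix of scalar products is doubly stochastic. Since a Jordan frame is a fractional frame, for every $\mu\in\mathbf R^r$

$$\lambda\Big(\sum_j\mu_j\rho_j\Big)\ \text{ is majorized by }\ \mu. \tag{2.1}$$

An *operation* is an arithmetic operation or comparison on reals, an evaluation of an elementary function, or a spectral decomposition. We also use the volume estimate that a centered ball of radius $L\sqrt n$ in $\mathbf R^n$, $L\ge1$, contains at most $(CL)^n$ integer points. They can be listed at a comparable cost.

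**3. Auxiliary procedures.** The smoothing function of [1], [2],

$$\Phi_K(y)=\frac1K\ln\sum_{i=1}^m e^{Ky_i},\qquad m\ge2,$$

will be used to choose signs. The next statement is standard (cf. [15]).

PROPOSITION 1. *Vectors $\alpha^1,\alpha^2,\ldots\in\mathbf R^m$ arrive one at a time, and each must receive a sign $\chi_\tau$ before the next arrives. Suppose that $\sum_\tau(\alpha_i^\tau)^2\le\nu$ for all $i$, whatever signs are chosen. Then $O(m)$ operations per vector suffice to ensure*

$$\sum_\tau\chi_\tau\alpha_i^\tau\le\sqrt{2\nu\ln m},\qquad i=1,\dots,m.$$

*Proof.* Maintain $y_i=\sum_\tau\big(\chi_\tau\alpha_i^\tau-\frac K2(\alpha_i^\tau)^2\big)$. Since $\cosh z\le e^{z^2/2}$, one of the two signs does not increase $\Phi_K(y)$. Choosing it, we keep $y_i\le(\ln m)/K$. Take $K=\sqrt{2(\ln m)/\nu}$. □

A *flow* is a family of numbers $f_{jl}\ge0$, $1\le j<l\le r$. Put

$$(\mathrm{div}f)_j=\sum_{l>j}f_{jl}-\sum_{l<j}f_{lj}.$$

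We think of $f_{jl}$ as an amount passed from the $l$-th eigenvalue up to the $j$-th.

PROPOSITION 2. *Let $x\in V$, $\xi=\lambda(x)$, and $\gamma>0$. Let $\mu$ be ordered and let $f$ be a flow. There is a procedure that presents elements $h_\tau\in V$ one at a time, receives a sign $\chi_\tau$ for each, and returns $y$ with $\lambda(y)=\mu$. For every choice of signs and every $a\in V$,*

$$\Big\|y-x-\sum_\tau\chi_\tau h_\tau\Big\|_p\le\|\mu-\xi-\mathrm{div}f\|_p+\gamma, \tag{3.1}$$

$$\sum_\tau\langle a,h_\tau\rangle^2\le4\sup\sum_{j<l}f_{jl}(\zeta_j-\zeta_l)|a_{jl}|^2. \tag{3.2}$$

*The supremum is over the matrices $(a_{jl})$ of $a$ in all orthonormal bases, and over all ordered $\zeta$ within $\ell_1$ distance $\gamma$ of the segment $[\xi,\mu]$. The cost is polynomial in $r$, $1/\gamma$ and the largest absolute entry of $f,\xi,\mu$.*

*Proof.* Put $\theta=\gamma/(4r^2)$ and

$$\zeta^n=\xi+\frac nT(\mu-\xi)+\theta\,(r,r-1,\dots,1),\qquad n=0,\dots,T.$$

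Consecutive entries of $\zeta^n$ differ by at least $\theta$. Obtain $x_0$ by resetting the eigenvalues of $x$ to $\zeta^0$.

Suppose that $x_n=\mathrm{diag}(\zeta^n)$ in an orthonormal basis with matrix units $E_{jl}$. Present the elements

$$\sqrt{f_{jl}(\zeta^n_j-\zeta^n_l)/T}\;(E_{jl}+E_{lj}),\qquad j<l,$$

and let $G$ be their signed sum. In this basis $x_n+G$ is real symmetric, and $G$ has zero diagonal. If $\|G\|_\infty\le\theta/4$, the perturbation series for a simple eigenvalue ([18], Chapter II) gives

$$\lambda_j(x_n+G)=\zeta_j^n+\sum_{l\ne j}\frac{G_{jl}^2}{\zeta^n_j-\zeta^n_l}+O\big(\|G\|_\infty^3/\theta^2\big).$$

The sum equals $(\mathrm{div}f)_j/T$. The remainder is at most $PT^{-3/2}$, where $P$ is polynomial in the stated parameters.

Obtain $x_{n+1}$ by resetting the eigenvalues of $x_n+G$ to $\zeta^{n+1}$. These $T$ resets have total norm at most $\|\mu-\xi-\mathrm{div}f\|_p+rPT^{-1/2}$. A polynomially large $T$ ensures both $\|G\|_\infty\le\theta/4$ and $rPT^{-1/2}\le\gamma/2$.

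Finally, reset the eigenvalues of $x_T$ to $\mu$. The first and last resets have norm at most $\gamma/4$ each, which proves (3.1). Inequality (3.2) follows from $|\langle a,E_{jl}+E_{lj}\rangle|\le2|a_{jl}|$. □

We call this procedure the *walk* from $\xi$ to $\mu$ along $f$. The vector $\mu-\xi-\mathrm{div}f$ is its *defect*.

**4. Feasibility problem.** Given an ordered $\mu\in\mathbf R^r$ and $m\ge2$, consider the system

$$\langle a_i,x\rangle\le b_i,\quad i=1,\dots,m,\qquad\lambda(x)=\mu, \tag{4.1}$$

under the normalization

$$\|\mu\|_p\le1,\qquad\|a_i\|_q\le1. \tag{4.2}$$

We may assume $|b_i|\le1$. An *$\epsilon$-solution* is an element $x$ with $\lambda(x)=\mu$ and $\langle a_i,x\rangle\le b_i+\epsilon$ for all $i$.

THEOREM 1. *Let $V$ be simple, let (4.2) hold, and let $0<\epsilon\le1/2$. A deterministic algorithm returns an $\epsilon$-solution, or correctly reports that (4.1) is infeasible, in $\exp(E)\,(\dim V)^{O(1)}$ operations, where*

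$$E=\begin{cases}C\epsilon^{-p-3}\ln m,&1\le p\le2,\\ C_p\,\epsilon^{-3p-2}\ln m,&2<p<\infty,\\ C\epsilon^{-7}\ln^2m,&p=\infty.\end{cases}$$

REMARK 1. *The normalization of [1], namely $x\succeq0$, $\mathrm{tr}\,x=1$, $\|a_i\|_2=1$, satisfies (4.2) for every $p\le2$.*

The algorithm starts with a fractional frame in which selected members have a small second eigenvalue.

PROPOSITION 3. *Let $\eta>0$, $J\subseteq(0,r]$, and $0<\sigma_j\le1$ for $j\in J$. Put $S=\sum_{j\in J}1/\sigma_j$. In $\exp(CS)(mr/\eta)^{O(1)}$ operations one can prove that (4.1) is infeasible, or find a fractional frame such that $x=\sum\mu_j\rho_j$ satisfies*

$$\langle a_i,x\rangle\le b_i+\eta\quad\text{for all } i,\qquad\lambda_2(\rho_j)\le\sigma_j\quad\text{for } j\in J.$$

*Proof.* Let $\mathcal K$ consist of the fractional frames together with vectors $v_j\in\mathbf F^r$, $j\in J$, such that $\rho_j\succeq v_jv_j^*$. This set is compact and is described by linear matrix inequalities. The point $\rho_j=e/r$, $v_j=0$ is strictly feasible.

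For a *center* $u=(u_j)_{j\in J}$, put

$$M_j=\rho_j-v_ju_j^*-u_jv_j^*+u_ju_j^*\ \succeq\ \rho_j-v_jv_j^*.$$

Minimize over $\mathcal K$ the largest of the numbers $(\langle a_i,x\rangle-b_i)/\eta$ and $\lambda_1(M_j)/\sigma_j$. This is a semidefinite program, and we solve it to duality gap $1/2$ at polynomial cost.

If the value found is at most $1$, then $\rho_j\preceq v_jv_j^*+\sigma_je$, and we are done. Otherwise the dual solution consists of $\pi_i\ge0$ and $W_j\succeq0$, with $\sum\pi_i+\sum\mathrm{tr}W_j=1$, such that

$$\sum_i\pi_i\frac{\langle a_i,x\rangle-b_i}{\eta}+\sum_{j\in J}\frac{\langle W_j,M_j\rangle}{\sigma_j}\ge\frac12\quad\text{on }\mathcal K. \tag{4.3}$$

In this case we branch. Regard $W=\bigoplus W_j$ as an operator on the real Euclidean space $(\mathbf F^r)^J$, where its trace is at most $4$. Choose an orthonormal eigenbasis $\phi_1,\phi_2,\dots$ with eigenvalues $\theta_1\ge\theta_2\ge\cdots$. Write $\hat u=(2u_j/\sqrt{\sigma_j})_{j\in J}$. For $t\ge1$ and $z\in\mathbf Z^t$, the child labeled $z$ has the center defined by $\hat u+\sum_{n\le t}z_n\phi_n$. Its *price* is $t+|z|^2$. Starting from $u=0$, explore all paths of total price at most $48S$.

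We have $\sum_{n\in\mathbf Z}4^{-1-n^2}<2/5$. Hence the sum of $4^{-\mathrm{price}}$ is at most $2/3$ over all labels, and at most $3$ over all paths. The search therefore visits at most $3\cdot4^{48S}$ nodes.

Suppose that (4.1) has a solution $\sum\mu_jv_jv_j^*$ with orthonormal $v_j$. At a branching node put $\delta=\hat v-\hat u$. Evaluating (4.3) at this solution gives $\langle W\delta,\delta\rangle\ge2$. Let $\Pi_t$ be the projection onto the span of $\phi_1,\dots,\phi_t$. With a zero appended to the eigenvalues,

$$\langle W\delta,\delta\rangle=\sum_t(\theta_t-\theta_{t+1})|\Pi_t\delta|^2,\qquad\sum_t t(\theta_t-\theta_{t+1})\le4.$$

Thus $|\Pi_t\delta|^2\ge t/2$ for some $t$.

Round the coordinates of $\Pi_t\delta$ to the nearest integers to get $z$. The squared rounding error is at most $t/4$, and $|z|\le2|\Pi_t\delta|$. Passing to the child $z$ decreases $|\delta|^2$ by at least $|\Pi_t\delta|^2/2$, at a price of at most $6|\Pi_t\delta|^2$. At the root, $|\delta|^2=4S$. So this path never exceeds the budget, and it must end at a successful node. □

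For the element $x$ of Proposition 3, put

$$\xi=\lambda(x),\qquad D_t=\sum_{j\le t}(\mu_j-\xi_j).$$

By (2.1), $\|\xi\|_p\le1$, $D_t\ge0$, and $D_0=D_r=0$.

PROPOSITION 4. *Let $0\le s<t\le r$. Then*

$$D_s-D_t\le(t-s)\sum_{j\le s}\sigma_j(\mu_j-\mu_t)\qquad\text{if }(0,s]\subseteq J, \tag{4.4}$$

$$D_t-D_s\le(t-s)\sum_{j>t}\sigma_j(\mu_{s+1}-\mu_j)\qquad\text{if }(t,r]\subseteq J. \tag{4.5}$$

*Proof.* Write $x=z+\sum_{j\le s}(\mu_j-\mu_t)\rho_j$, where $z=\mu_t\sum_{j\le s}\rho_j+\sum_{j>s}\mu_j\rho_j$. By (2.1), the $t-s$ largest eigenvalues of $z$ sum to at most $\mu_{s+1}+\dots+\mu_t$.

For $j\le s$, the element $\rho_j$ is dominated by $\sigma_je$ plus an element of rank one. Hence $x\preceq z+y+ce$, where $\mathrm{rank}(y)\le s$ and $c=\sum_{j\le s}\sigma_j(\mu_j-\mu_t)$. Weyl's inequality gives $\xi_{s+l}\le\lambda_l(z)+c$. Summing over $l\le t-s$ proves (4.4).

Inequality (4.5) is (4.4) for $-x$, with the indices reversed. □

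**5. Solving the problem for Hermitian matrices.** Put $\eta=\epsilon/20$. The construction uses an integer $k$, chosen below in terms of $m,\epsilon,p$ only. Here we assume $r\ge4k$; smaller ranks are left to the Appendix. The *depth* of an index is $d(j)=\min(j,r+1-j)$, and the *middle* is $(k,r-k]$. We always take $J=\{j:d(j)\le k\}$ and $\gamma=\eta/(3k)$.

First let $p<\infty$. Let $R$ be the least power of two with $R\ge6(2/\eta)^p$, and let $k\ge R$ be a power of two. As in Birgé's approximation of monotone densities [19], we partition the indices into intervals, called *blocks*:

- The indices $1,\dots,R$ are singletons.
- For each power of two $t$ with $R\le t<k$, the interval $(t,2t]$ is cut into $R$ equal blocks.
- The last $k$ indices are partitioned by reflection.
- The middle is cut into blocks of lengths between $k/R$ and $2k/R$.

The block containing $j$ has length at least $\min(d(j),k)/(2R)$.

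Denote by $\bar\zeta$ the result of averaging $\zeta$ over each block. Denote by $\zeta^\#$ the nonincreasing rearrangement of $(|\zeta_j|)$. If $\zeta$ is ordered and $\|\zeta\|_p\le1$, then $\bar\zeta$ has the same two properties, and

$$|\zeta_j|\le\zeta^\#_{d(j)}\le d(j)^{-1/p}. \tag{5.1}$$

LEMMA 1. *If $\zeta$ is ordered and $\|\zeta\|_p\le1$, then $\|\zeta-\bar\zeta\|_p\le\eta$.*

*Proof.* The oscillations of $\zeta$ on the blocks of $(t,2t]$ sum to at most $2\zeta^\#_t$. These blocks contribute at most $(t/R)(2\zeta_t^\#)^p$ to $\|\zeta-\bar\zeta\|_p^p$, and so do their reflections. The sum of $t(\zeta^\#_t)^p$ over powers of two is at most $2$. The middle contributes at most $(2k/R)(2k^{-1/p})^p$. The total is at most $6\cdot2^p/R\le\eta^p$. □

Let $w_j$ be the largest of $k^{-1/p}$ and the numbers $\mu^\#_{d(l)}$, for $l$ in the block of $j$. Put

$$\kappa_j=k^{-2}w_j^{1-p}.$$

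Both sequences are constant on blocks and invariant under reflection. As the depth grows, $w_j$ does not increase and $\kappa_j$ does not decrease. In the middle, $w_j=k^{-1/p}$ and $\kappa_j=k^{-1-1/p}$. Depths within a block of $(0,k]$ differ by a factor of at most two, so

$$|\mu_j|\le w_j,\qquad\sum_{j\le k}w_j^p\le3. \tag{5.2}$$

Apply Proposition 3 with $\sigma_j=\kappa_j/w_j$. By (5.2), $S\le6k^2$. Unless infeasibility is reported, we obtain $x$, $\xi$ and $D_t$ as above.

LEMMA 2. *We have $|\xi_j|\le3w_j$ for all $j$, and $D_t\le6rt\kappa_t$ for $1\le t\le k$.*

*Proof.* In the middle the first claim follows from (5.1). For $j\le k$, inequality (4.4) with $s=j-1$, $t=j$ gives

$$\xi_j\le\mu_j+2\sum_{l<j}\kappa_l\le w_j+2k^{-1/p}.$$

Also $\xi_j\ge\xi_{k+1}\ge-k^{-1/p}$. The last $k$ indices are symmetric.

The matrix $B_{jl}=\langle\rho_j,\rho_l\rangle$ is symmetric and doubly stochastic. For $j\in J$ we have $\lambda_1(\rho_j)\ge1-r\sigma_j$, and hence $1-B_{jj}\le2r\sigma_j$. Ky Fan's inequality gives $\xi_1+\dots+\xi_t\ge\langle x,\rho_1+\dots+\rho_t\rangle$. Therefore

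$$D_t\le\sum_{j\le t<l}B_{jl}(\mu_j-\mu_l)\le\sum_{j\le t}2w_j(1-B_{jj})+\sum_{l>r-t}w_l(1-B_{ll})\le6rt\kappa_t.$$

Here we used $w_l\le w_j$ for $j\le t<l\le r-t$. □

The next proposition is the key to the proof. Put $\Gamma=48R$.

PROPOSITION 5. *There is a flow $f$ with $\mathrm{div}f=\bar\mu-\bar\xi$ and $f_{jl}\le\Gamma\min(\kappa_j,\kappa_l)$. It can be found by one maximum flow computation.*

*Proof.* Merge each block into one node, adding up the demands $\mu_j-\xi_j$ and the capacities $\Gamma\min(\kappa_j,\kappa_l)$. A flow in the merged network, spread evenly over pairs of indices, has the required properties.

By Gale's theorem [20], demands with zero sum can be met if and only if no set of nodes demands more than the capacity entering it. So we must show, for every union of blocks $A$, that

$$\sum_{j\in A}(\mu_j-\xi_j)\le\Gamma\sum_{j<l,\ j\in A,\ l\notin A}\min(\kappa_j,\kappa_l). \tag{5.3}$$

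Both sides are unchanged if we replace $x$ by $-x$, reverse the indices, and replace $A$ by its complement. We may therefore assume that at least half of the middle, hence at least $r/4$ middle indices, lie outside $A$.

Split $A\cap(0,k]$ and $A\cap(k,r]$ into maximal intervals. An interval $(s,t]$ contributes $D_t-D_s$ to the left side. We cover this contribution by pairs $(j,l)$ with $j\in(s,t]$, so no pair is used twice.

i) Let $t\le k$. The contribution is at most $6rt\kappa_t$ by Lemma 2. Take $j$ in the block of $t$ and $l$ in the middle outside $A$. These pairs have capacity at least $\Gamma\cdot\frac t{2R}\cdot\frac r4\,\kappa_t=6rt\kappa_t$.

ii) Let $k\le s<t<r-k$. The contribution is at most $2(t-s)k^{-1/p}$ by (5.1). Take all $j\in(s,t]$ and $l$ in the block of $t+1$. The capacity is at least $\Gamma(t-s)(k/R)k^{-1-1/p}$, which suffices.

iii) Let $s\ge k$ and $r-k\le t<r$. Since $w$ is nondecreasing on $(k,r]$, inequality (4.5) bounds the contribution by $2(t-s)(r-t)\kappa_{t+1}$. The pairs chosen as in ii) have capacity at least $\Gamma(t-s)\frac{r-t}{2R}\kappa_{t+1}$, which suffices.

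iv) If $t=r$, the contribution is $-D_s\le0$.

This proves (5.3). □

*Proof of Theorem 1 for Hermitian matrices with $r\ge4k$.*

**Case 1: $1\le p\le2$.** Reset the eigenvalues of $x$ to $\bar\xi$. Walk to $\bar\mu$ along the flow of Proposition 5, and then reset the eigenvalues to $\mu$. The defect is zero.

Every $\zeta$ in (3.2) satisfies $|\zeta_j|\le4w_j$ and $\|\zeta\|_p\le2$. Hence

$$f_{jl}(\zeta_j-\zeta_l)\le\Gamma\big(\kappa_j|\zeta_j|+\kappa_l|\zeta_l|\big)\le4\Gamma k^{-2}\big(|\zeta_j|^{2-p}+|\zeta_l|^{2-p}\big).$$

The diagonal of $a^2$ is majorized by its spectrum. For $\|a\|_q\le1$, Hölder's inequality with exponents $p/(2-p)$ and $q/2$ now gives

$$\sum_\tau\langle a,h_\tau\rangle^2\le16\Gamma k^{-2}\sum_j|\zeta_j|^{2-p}(a^2)_{jj}\le32\Gamma k^{-2}=:\nu.$$

Choose the signs by Proposition 1, with $\alpha_i^\tau=\langle a_i,h_\tau\rangle$. We can ensure $\sqrt{2\nu\ln m}\le\eta$ with $k^2\le C\epsilon^{-p-2}\ln m$. The search, the two resets, the signed sum and the remainder in (3.1) then add at most $\eta$ each to the violation of a constraint.

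**Case 2: $2<p<\infty$.** Now the large eigenvalues of $a_i$ can make (3.2) too large. We move the spectrum one scale at a time, so that their effect can be bounded directly.

Put $\beta=\eta/\Gamma$ and $\omega_n=2^n(3/(\beta k))^{1/p}$. Define

$$Z_0=\{j:w_j\le\omega_0\},\qquad Z_n=\{j:\omega_{n-1}<w_j\le\omega_n\}\quad(n\ge1).$$

The set $Z_0$ contains the middle. By (5.2), $Z_0=(t,r-t]$ with $t\le\beta k$. Since $\beta\le\eta^2/8$, Hölder's inequality gives

$$\sum_{j\notin Z_0}|\bar\mu_j-\bar\xi_j|\le2(2\beta k)^{1-1/p}\le\eta k^{1-1/p}. \tag{5.4}$$

Moreover, any $t$ entries of the flow $f$ of Proposition 5 sum to at most

$$t\,\Gamma k^{-1-1/p}\le\eta k^{-1/p}. \tag{5.5}$$

Let $\mu'_j$ be $\max(\bar\mu_j,\bar\xi_j)$ for $j\le t$, $\min(\bar\mu_j,\bar\xi_j)$ for $j>r-t$, and $\bar\mu_j$ on $Z_0$. This vector is ordered. For $j\le t$ we have $\bar\xi_j-\bar\mu_j\le\sum_{l<j}f_{lj}$, and symmetrically at the other end. Thus (5.5) gives $\|\mu'-\bar\mu\|_p\le\eta$.

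Reset the eigenvalues of $x$ to $\bar\xi$, and process the nonempty sets $Z_n$ in decreasing order of $n$. There are at most $2+\log_2k$ stages. Stage $n$ is a walk on the span of the current eigenvectors with indices in $Z_0\cup\dots\cup Z_n$. It changes the eigenvalues on $Z_n$ from $\bar\xi_j$ to $\mu'_j$ and keeps the others. By the definition of $\mu'$, its target is ordered.

For $n\ge1$, use the flow that joins each $j\in Z_n$ to each middle index with the value

$$\frac{|\mu_j'-\bar\xi_j|}{r-2k}\le\frac{|(\mathrm{div}f)_j|}{r-2k}\le2\Gamma\kappa_j.$$

The defect is constant on the middle and zero elsewhere. By (5.4), the $\ell_p$ norms of these defects sum to at most $\eta$.

For $n=0$, use the restriction of $f$ to $Z_0$. By (5.5), the entries of the defect are at most $\eta k^{-1/p}$ in absolute value. Its $\ell_1$ norm is at most the total flow across the two ends of $Z_0$, which is bounded by (5.4). Hence its $\ell_p$ norm is at most $\eta$.

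Put $\Lambda=3\Gamma/\beta$. Since $3/\beta\ge2^p$, all flow values in stage $n$ are at most $\Lambda k^{-2}\omega_n^{1-p}$. The initial and final eigenvalues of that stage are at most $3\omega_n$ in absolute value. Let $\Delta_n$ be the change of the current element during stage $n$. Using (3.2), we obtain

$$\|\Delta_n\|_\infty\le6\omega_n,\qquad\sum_{\tau\text{ in stage }n}\langle a,h_\tau\rangle^2\le16\Lambda k^{-2}\omega_n^{2-p}\|a\|_2^2. \tag{5.6}$$

Given $a$ with $\|a\|_q\le1$, form $a^{(n)}$ by keeping the eigenvalues $\alpha$ of $a$ with $\eta|\alpha|^{q-1}\le\omega_n$ and replacing the others by zero. Summing geometric series for each $\alpha$ gives

$$\sum_n|\langle a-a^{(n)},\Delta_n\rangle|\le\sum_\alpha|\alpha|\cdot12\eta|\alpha|^{q-1}\le12\eta, \tag{5.7}$$

$$\sum_n\omega_n^{2-p}\|a^{(n)}\|_2^2\le\sum_{\alpha\neq0}\frac{\alpha^2(\eta|\alpha|^{q-1})^{2-p}}{1-2^{2-p}}\le\frac{\eta^{2-p}}{1-2^{2-p}}. \tag{5.8}$$

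The last step uses $2+(q-1)(2-p)=q$.

Choose the signs of all stages by a single run of Proposition 1, with $\alpha_i^\tau=\langle a_i^{(n)},h_\tau\rangle$ during stage $n$. By (5.6) and (5.8), we may take $\nu=C_p\Lambda k^{-2}\eta^{2-p}$. We can ensure $\sqrt{2\nu\ln m}\le\eta$ with $k^2\le C_p\epsilon^{-3p-1}\ln m$.

The remainders in (3.1) have total norm at most $3\eta$. Together with (5.7), this gives $\langle a_i,\sum_n\Delta_n\rangle\le16\eta$. The search and the first reset add $2\eta$. A final reset from $\mu'$ to $\mu$ adds $2\eta$. The total is $\epsilon$.

**Case 3: $p=\infty$.** No blocks are needed. Take $k=\lceil144\eta^{-3}\ln m\rceil$, and apply Proposition 3 with $\sigma_j=\eta/(2k)$. Then $S=4k^2/\eta$. By Proposition 4,

$$\xi_j\le\mu_j+\eta\quad(j\le k),\qquad\xi_j\ge\mu_j-\eta\quad(j>r-k). \tag{5.9}$$

Form $\mu'$ by adding $\eta$ to the first $k$ entries of $\mu$ and subtracting $\eta$ from the last $k$. Put $g=\mu'-\xi$ and $G_t=\sum_{j\le t}g_j$. Then $|g_j|\le3$, $G_t\ge0$, and $G_r=0$. Moreover, $G_t\ge\eta k$ for $k\le t\le r-k$.

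Scan the indices in increasing order. If $g_l>0$, record a demand $g_l$ at $l$. If $g_l<0$, distribute $|g_l|$ among the earlier indices in proportion to their outstanding demands. This defines a flow with $\mathrm{div}f=g$.

After step $t$ the outstanding demands total $G_t$, and later steps reduce all of them by common factors. Hence $f_{jl}G_t\le|g_jg_l|$ whenever $j\le t<l$. If $f_{jl}>0$, then (5.9) forces $j\le r-k$ and $l>k$. Taking $t=\max(j,k)$, we get $f_{jl}\le9/(\eta k)$.

Walk from $\xi$ to $\mu'$ along $f$, and reset the eigenvalues to $\mu$. Since $\|\zeta\|_\infty\le2$ and $\|a_i\|_2\le1$, inequality (3.2) allows $\nu=72/(\eta k)$ in Proposition 1. Then $\sqrt{2\nu\ln m}\le\eta$, and the total violation is at most $4\eta$.

In all three cases $S\le CE$, and everything after the search has polynomial cost in $m$, $r$, $k$ and $1/\eta$. □

**6. Optimization problem and extensions.** A linear objective $\langle c,x\rangle$ with $\|c\|_q\le1$ is handled by bisection on one more inequality, as in [1]. We can also optimize over the spectrum itself.

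COROLLARY 1. *Let $V$ be simple, $p<\infty$, $0<\epsilon\le1/2$, and $\|a_i\|_q\le1$. Let $\mathcal S$ be a nonempty compact set of ordered vectors in the unit ball of $\ell_p$, given by a routine that returns an $\ell_p$-nearest point. Let $\varphi$ be a function on $\mathcal S$ that is 1-Lipschitz in $\ell_p$, given by an evaluation routine. Suppose that the problem*

$$\varphi(\lambda(x))\to\min,\qquad\langle a_i,x\rangle\le b_i,\quad i=1,\dots,m,\qquad\lambda(x)\in\mathcal S$$

*is feasible. Then one can find $x$ with $\lambda(x)\in\mathcal S$, with violations at most $\epsilon$, and with objective value at most the optimum plus $\epsilon$. This takes $(mr)^{C(p,\epsilon)}(\dim V)^{O(1)}$ operations and calls.*

*Proof.* Keep $\eta$ and $R$ from Section 5. If $r<8R$, use singleton blocks. Otherwise use the blocks of Section 5 with $r/8<k\le r/4$. In both cases there are $O(R\ln(2r))$ blocks.

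Average an ordered vector of the unit ball over the blocks. Then round its entries toward zero to the levels $0$ and $\pm(1-\eta)^n$, $0\le n\le\lceil\eta^{-1}\ln(r/\eta)\rceil$. The total error is at most $3\eta$. The result is a monotone map from blocks to levels, and there are at most $2^{\#\text{blocks}+\#\text{levels}}\le(2r)^{C(p,\epsilon)}$ such maps.

For each map, take a nearest $\mu\in\mathcal S$ and apply Theorem 1 with right sides $b_i+6\eta$ and accuracy $\epsilon/2$. One of these vectors is within $6\eta$ of an optimal spectrum, and its system is feasible. Return the best output. □

REMARK 2. *Fair principal component analysis [4] asks for a projection $P$ of given rank $n$ that maximizes $\min_i\langle B_i,P\rangle$. If $B_i\succeq0$ and $\mathrm{tr}B_i\le1$, Theorem 1 solves it with additive error $\epsilon$ in $\exp(C\epsilon^{-7}\ln^2m)\,r^{O(1)}$ operations, for every $n$. If $\min(n,r-n)\ge C\epsilon^{-3}\ln m$, then (5.9) holds for every fractional frame. We can then take $J=\emptyset$, and the cost is polynomial in $m$, $r$ and $1/\epsilon$.*

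**7. Lower bounds.** We use the Gap Exponential Time Hypothesis (Gap-ETH) [21], [22] in its standard bounded-occurrence form. It concerns 3-CNF formulas in $n$ variables, each occurring at most $L$ times. It asserts that, for some constants $L$ and $c_0,\delta>0$, no algorithm with running time $O(2^{c_0n})$ distinguishes satisfiable formulas from those in which every assignment violates at least $\delta n$ clauses.

In this section the data are rational. The task is to distinguish feasible systems (4.1), (4.2) from systems with no $\epsilon$-solution.

THEOREM 2. *Assume Gap-ETH, and let $V$ range over algebras of real symmetric matrices.*

*i) There are $\epsilon_0,c>0$ such that, for $p=\infty$ and $\epsilon=\epsilon_0$, no algorithm performs this task in time $m^{c\ln m}$ times a polynomial in the input size.*

*ii) For each finite $p$ there is $c_p>0$ such that no algorithm taking $\epsilon$ as input performs it in time $m^{c_p\epsilon^{-p}}$ times a polynomial in the input size.*

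*Proof.* As in birthday repetition [23], we use groups of about $\sqrt n$ variables. Let $n$ be large and $k=\lceil4\sqrt{Ln}\rceil$. We give every occurrence of a variable its own cell in a $k\times k$ array.

First assign the variables greedily to columns, keeping variables of a common clause in different columns. Fewer than $k/2$ columns can hold more than $k/8$ occurrences, and each variable conflicts with at most $2L$ others. So all column loads can be kept at most $k/4$. Then assign each clause to a row in which its at most three cells are still free.

Call a row of signs *admissible* if it satisfies the clauses of that row. Call a column of signs admissible if all occurrences of each variable agree. A satisfying assignment gives a sign matrix $B$ with all rows and columns admissible. In the opposite case, a matrix with admissible rows and a matrix with admissible columns differ in at least $\delta n$ cells.

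We next arrange that $B$ has small operator norm. Multiply the cells, and accordingly the admissible patterns, by signs from a $2k$-wise independent family of size $2^{O(k\ln k)}$. Polynomials over a finite field provide such a family. For the modified $B$ and fixed unit vectors $u,v$,

$$\mathbf E(u^TBv)^{2k}\le(2k-1)!!\le k^k.$$

Thus $|u^TBv|>10\sqrt k$ has probability at most $100^{-k}$. A union bound over two $1/4$-nets of size $9^k$ shows that some member of the family gives $B$ operator norm at most $20\sqrt k$. We build one system for each member.

Let $r=4k$, and let $\mu$ have $2k$ entries $1$ and $2k$ entries $-1$. If $\lambda(x)=\mu$, then $x^2=I$, so all columns of $x$ are unit vectors. Let $X$ be the submatrix of $x$ in rows $(0,k]$ and columns $(k,2k]$. For $j\le2k$, the column $xe_j$ contains one row or one column of $X$. Let $A_j\subseteq\{\pm1\}^k$ be the corresponding admissible set. Listing these $k$ coordinates first, define

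$$K_j=\Big\{\Big(\frac z{20\sqrt k},w\Big):\ z\in\mathrm{conv}A_j,\ |w|^2\le1-\frac1{400}\Big\}.$$

Fix a rational $\epsilon_0\le1/16$, and take a rational $\epsilon_0$-net of the unit ball of $\mathbf R^{4k}$ with $2^{O(k)}$ points. For each $u$ in the net and each $j\le2k$, impose

$$u^Txe_j\le\max_{y\in K_j}u^Ty,$$

rounding the right side up by at most $\epsilon_0$. The matrix $(ue_j^T+e_ju^T)/2$ has trace norm at most one, and $m=2^{O(k)}$.

Suppose the formula is satisfiable. For a suitable member of the family, put

$$Z=\frac1{20\sqrt k}\begin{bmatrix}0&B\\B^T&0\end{bmatrix},\qquad x=\begin{bmatrix}Z&\sqrt{I-Z^2}\\\sqrt{I-Z^2}&-Z\end{bmatrix}.$$

Then $x^2=I$, $\mathrm{tr}\,x=0$, and $xe_j\in K_j$ for $j\le2k$. So this system is feasible.

Conversely, let $x$ be an $\epsilon_0$-solution of any of the systems. The unit vector $xe_j$ is within $4\epsilon_0$ of a point $(z/(20\sqrt k),w)$ of $K_j$. This forces $k-|z|^2\le3200\epsilon_0k$. Write $z$ as an average of points $z'\in A_j$. The average of $|z'-z|^2$ is $k-|z|^2$. Hence, for some $z'\in A_j$, the vector $z'/(20\sqrt k)$ is within $\sqrt{8\epsilon_0}+4\epsilon_0\le4\sqrt{\epsilon_0}$ of the corresponding row or column of $X$.

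We obtain a matrix $B'$ with admissible rows and a matrix $B''$ with admissible columns. After division by $20\sqrt k$, each is within Frobenius distance $4\sqrt{\epsilon_0k}$ of $X$. They therefore differ in at most $6400\epsilon_0k^2$ cells. For a small constant $\epsilon_0$ this is less than $\delta n$, which excludes the second kind of formula.

An algorithm as in i) would thus distinguish the two kinds in time $2^{O(ck^2)+O(k\ln k)}$. Since $k^2=O(n)$, this contradicts Gap-ETH for small $c$.

For ii), multiply $\mu$, the right sides and $\epsilon_0$ by a rational number between $\frac12r^{-1/p}$ and $r^{-1/p}$. Then (4.2) holds and $\epsilon^{-p}\le C_pk$, so the same contradiction results. □

**8. Appendix.** We finish the proof of Theorem 1 by going through the remaining algebras. In each search below we test all candidates, and report infeasibility if none is an $\epsilon$-solution. Put $N=\lceil2\eta^{-2}\ln(2m)\rceil$.

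1. $V=\mathrm{Herm}(r,\mathbf F)$ with $r<4k$, for the $k$ chosen in Section 5. Let $U\,\mathrm{diag}(\mu)U^*$ be a solution, with $U$ unitary. Round the real coordinates of $U$ to multiples of $h$, independently and without bias. A matrix with independent centered entries bounded by $h$ has operator norm at most $Ch\sqrt r$ with positive probability ([24], Theorem 4.4.5). We apply this to each real component. For $h=\eta/(C\sqrt r)$, some grid matrix $U'$ is therefore within $\eta$ of $U$ in operator norm.

   The unitary polar factor $\tilde U$ of $U'$ is within $2\eta$ of $U$. Hence $\tilde U\,\mathrm{diag}(\mu)\tilde U^*$ is a $4\eta$-solution. It suffices to list the grid matrices of Frobenius norm at most $2\sqrt r$. Their number is at most $(C/\eta)^{4r^2}\le\exp(Ck^2\ln(1/\eta))$, which is within the stated bounds.

2. $V$ is exceptional, or is a spin factor of dimension at most $N+1$. Here $r\le3$, so all the norms $\|\cdot\|_p$ agree up to a factor of three. List a grid of mesh $\eta/\sqrt{\dim V}$ in the ball $\|x\|_2\le2$, and reset the eigenvalues of each point to $\mu$. If a solution exists, one of the resulting elements is within $\eta$ of it in $\|\cdot\|_2$. There are at most $(C/\eta)^{\dim V}$ candidates.

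3. $V=\mathbf R\times W$ is a spin factor with $\dim W>N$. The condition $\lambda(x)=\mu$ means that $x=(s_0,w)$ with $|w|=t_0$, where $s_0$ and $t_0\le1$ are determined by $\mu$. Solve the convex relaxation $|w|\le t_0$ with violations at most $\eta$, or find that it is infeasible.

   Let $w_i$ be the $W$-component of $a_i$, so $|w_i|\le1$. Apply Proposition 1 to the $2m$ vectors $\pm w_i$, coordinate by coordinate. This gives a unit vector $g=N^{-1/2}(\pm1,\dots,\pm1,0,\dots,0)$ with $|w_i\cdot g|\le\eta$ for all $i$. Moving $w$ by at most $t_0$ along $g$ or $-g$, we reach the sphere $|w|=t_0$. Each $\langle a_i,x\rangle$ changes by at most $2\eta$.

This completes the proof of Theorem 1. □

**9. Concluding remarks.** On a simple algebra, at fixed additive accuracy, normalized linear inequalities can be combined with any prescribed spectrum at polynomial cost when $p<\infty$. Under Gap-ETH this fails at $p=\infty$, where the cost is $m^{\Theta(\ln m)}$.

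The constants are large, and we have not carried out a rounding error analysis for the real-number model. For finite $p$, a gap remains between the power of $1/\epsilon$ in Theorem 1 and the power $p$ in Theorem 2. Finally, we have not treated direct sums. Some restriction on them is necessary: for $V=\mathbf R^r$, $p=\infty$ and a zero-one spectrum, (4.1) encodes 3-SAT already at constant accuracy.
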